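# The Cost of Many Classes in Byzantine-Tolerant Distributed Sparse Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In the method of Bao et al. [2022] for distributed sparse linear discriminant analysis, with $K$ classes and $s$ relevant features out of $p$, each machine uploads about $Kp$ numbers. We determine, up to logarithmic factors, the minimax error when each machine uploads $B$ bits and broadcasts from the master are free. We assume balanced Gaussian classes with bounded separation and an unknown, well-conditioned covariance. Up to logarithmic factors, $p$ and the local sample size $n$ must exceed $s^2$, and $B$ must exceed $Ks$.

With $M$ honest local machines, $N$ samples in total and $Ks\le n$, the worst-class squared error is about $(Ks/N)\min\{M,\,1+(p+Kp/s)/B\}$. The critical budget is therefore $p+Kp/s$, and it falls as the support grows. If an adaptive adversary corrupts a fraction $\alpha\le1/3$ of the machines, the error gains a term $\alpha^2(K/n)(1+Kp/B)$, until it reaches the error of the master alone. The lower bounds allow any number of rounds.

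## 1 INTRODUCTION

In multiclass linear discriminant analysis (LDA), an observation from class $k\in\{1,\dots,K\}$ has law $\mathcal N(\mu_k,\Sigma)$ on $\mathbb R^p$. The Bayes classifier is built from the directions
$$\theta_k^*=\Sigma^{-1}(\mu_k-\mu_1),\qquad k=2,\dots,K.$$
In the sparse model of Mai et al. [2019], all these directions vanish outside one set of $s$ features.

Bao et al. [2022] estimate them with a trusted master and $M$ local machines. Each machine holds $n$ samples, so $N=n(M+1)$, and a fraction $\alpha$ of the local machines may be Byzantine. Without tracking $K$, they obtain
$$\max_k\|\widehat\theta_k-\theta_k^*\|_2=O_{\mathbb P}\Big(\sqrt{\tfrac{s\log p}{N}}+\alpha\sqrt{\tfrac sn}+\tfrac{\sqrt s}{n}\Big),\tag{1.1}$$
and they regard the first two terms as unimprovable. Their algorithm uploads one $p$-vector per direction in each round, so its stated $O(p)$ cost contains a factor $K$.

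That factor looks hard to avoid. Estimating even one sparse vector at the centralized rate costs about $p$ bits per machine [Braverman et al., 2016]. The loss in (1.1) requires every class to be accurate, and a feature may matter to only one class. We show that the shared support nevertheless saves a factor $\min(K,s)$, and no more.

### 1.1 OUR CONTRIBUTIONS

As in Bao et al. [2022], System I has $\alpha=0$ and System II allows Byzantine machines. The results below hold up to logarithmic factors. They assume conditions (C1)–(C3) of Section 3 and an upload budget $B$ of at least about $Ks$.

1. The minimax worst-class squared error is the minimum of $1$, $Ks/n$ and
$$\frac Kn\left[\Big(\frac sM+\alpha^2\Big)\Big(1+\frac pB\Big)+\Big(\frac1M+\alpha^2\Big)\frac{Kp}{B}\right].$$
For the squared error averaged over classes, the second summand disappears. The lower bounds involving $\alpha$ use an adversary that chooses its machines during the protocol.

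2. In System I with $Ks\le n$, the critical budget is $p+Kp/s$, and a polynomial-time protocol attains it. One-round protocols obey the corresponding lower bound with $Kp$ in its place.

3. In System II with $s\le K$ and $Ks\le n$, the budget $Kp/t$ gives squared error $Ks/N+\alpha^2Kt/n$ for $1\le t\le s$. The factor $\sqrt s$ in the Byzantine term of (1.1) is thus optimal at budget $Kp/s$ and removable at budget $Kp$.

### 1.2 RELATED WORK

Distributed sparse LDA was studied by Tian and Gu [2017] for two classes, and by Chen and Sun [2022] and Bao et al. [2022] for several. The recent Byzantine-robust softmax method of Wang et al. [2026] still uploads order $Kp$ numbers per round.

Two papers on communication limits are closest to ours. Braverman et al. [2016] treat one sparse Gaussian mean. The term $sp/(MB)$ is theirs, and their result also explains $Kp/(MB)$ when $s=1$. Acharya et al. [2022] show that interaction makes the cost additive for a product distribution with a single nonzero block, under total squared error. This is the analogue of our average-error result for $s=1$, $\alpha=0$ and known covariance. Neither paper treats the worst of many vectors with a shared support, which is where $Kp/s$ arises.

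Robust estimation can remove dimension factors from the Byzantine term when messages are unrestricted [Zhu et al., 2023]. Conversely, constraints on messages amplify manipulation [Cheu et al., 2021, Acharya et al., 2021]. We prove such an amplification for machines that speak repeatedly.

Our protocol borrows several ideas:

- random combinations of jointly sparse vectors [Mishali and Eldar, 2008];
- the loop of fitting a mixture, testing each task and retiring half the tasks [Blum et al., 2017];
- subsampling at several scales [Indyk and Woodruff, 2005];
- relaxed hard thresholding [Jain et al., 2014], sign measurements [Plan and Vershynin, 2013] and resilience [Steinhardt et al., 2018].

The main new step is a test that certifies one class with about $p/s$ bits, although estimating that class takes about $p$.

### 1.3 NOTATION

Write $[p]=\{1,\dots,p\}$, and let $e_j$ be a coordinate vector. For a vector $v$, $v_T$ is its restriction to $T$, padded with zeros when needed. The Euclidean norm is $\|v\|$, and $\|v\|_{(r)}$ is the Euclidean norm of the $r$ entries of largest magnitude. Set
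$$L=\log(pN),\qquad \sigma^2=K/n,\qquad \eta_r=r/M+\alpha^2,\qquad b=\lfloor\alpha M\rfloor.$$
Positive constants $c,C,C_0,C_1,\dots$ depend only on the constant $\lambda$ in (C1). The constants $c,C$ may change between lines, and $C_0$ is chosen last and sufficiently large.

## 2 MODELS AND ALGORITHMS

Machine $0$ is the master. Each machine $m=0,\dots,M$ holds $n/K$ independent observations from every class. Its class means are $\widehat\mu_{m,k}$, and $\widehat\Sigma_m$ is its pooled within-class covariance with divisor $n-K$.

The master may broadcast anything, including fresh random coins, at no cost. At each step it names a local machine, which answers with one bit. That bit may depend on the machine's data, its private coins and everything sent so far. No local machine sends more than $B$ bits. In a *one-round* protocol, the master broadcasts once and the local machines answer without seeing each other's bits.

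The adversary knows the parameters, all data and all past messages, but not future coins. It sees each bit before delivery and may replace it. Over the whole protocol it may alter the bits of at most $\alpha M$ local machines. A fixed Byzantine set is a special case.

**Queries.** For $\xi=(\xi_2,\dots,\xi_K)$, let $\theta(\xi)=\sum_k\xi_k\theta_k^*$. A query $(\xi,x,T,r,J)$ estimates the coordinates in $T$ of $g=\Sigma(\theta(\xi)-x)$. Machine $m$ computes
$$V_m=\Big(\sum_k\xi_k(\widehat\mu_{m,k}-\widehat\mu_{m,1})-\widehat\Sigma_mx\Big)_T.$$
It finds the least integer $j\ge0$ with $\rho_m:=2^j\sigma\ge\|V_m\|$, and appends a coordinate to $V_m/\rho_m$ to obtain a unit vector $v_m$.

The master draws independent standard Gaussian vectors $G_{m,1},\dots,G_{m,J}$. The machine sends the $J$ signs of $\langle G_{m,l},v_m\rangle$. It also sends $j$ in $J$ bits, or an arbitrary string if $j$ does not fit. The master decodes $\widehat V_m$ as the first $|T|$ coordinates of
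$$\frac{\rho_m\sqrt{\pi/2}}{J}\sum_{l=1}^J\operatorname{sign}\langle G_{m,l},v_m\rangle\,G_{m,l}.$$
It combines the received vectors into an answer $\widehat g$ by one of two rules.

**Aggregation 1** (Trimmed aggregation). *In each coordinate, discard the $b$ largest and $b$ smallest values and average the rest. For this rule put $\kappa_r=r\eta_1$.*

**Aggregation 2** (Resilient aggregation). *Choose a set $Q$ of $M-b$ machines and a vector $\widehat g$ to minimize*
$$\max_{I\subseteq Q,\ |I|\ge M-2b}\Big\|\frac1{|I|}\sum_{m\in I}\widehat V_m-\widehat g\Big\|_{(r)}.$$
*For this rule put $\kappa_r=\eta_r$.*

In System I both rules are the ordinary mean. Define
$$s'=s+\lceil4\lambda^4s\rceil,\qquad J_1=\Big\lfloor\frac B{C_1L^3}\Big\rfloor,\qquad J_2=\Big\lfloor\frac B{C_1KL^3}\Big\rfloor,$$
$$\psi=\kappa_s(1+p/B)+\kappa_1Kp/B,\qquad \Gamma=L^6\sigma^2\psi.$$
The protocol knows $s$, $\alpha$ and $\lambda$, and it uses two subroutines.

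`Solve`$(\xi,U,J)$ starts at $x=0$ and repeats the following step $\lceil CL\rceil$ times. It makes the query $(\xi,x,U,3s',J)$, forms $x+\widehat g/\lambda$, and keeps the $s'$ entries of largest magnitude as the new $x$.

`Test`$(k,x)$ considers each $i\in\{1,2,4,\dots\}$ with $i\le2s'$ and sets
$$f_i=\min\{1,\max(J_2/p,\,100/i)\},\qquad r_i=\lceil if_i/2\rceil.$$
It draws $\lceil CL\rceil$ independent sets $T$, each containing every feature independently with probability $f_i$. For each set it makes the query $(e_k,x,T,r_i,J_2)$ and records $f_i^{-1}\|\widehat g\|_{(r_i)}^2$. It returns the maximum over $i$ of the median recorded value.

---

**Algorithm 1:** Mix, Fit and Test

If $\psi>s$, the master works alone. For each $k$ it runs `Solve` with $\xi=e_k$, $U=[p]$ and $\widehat g=V_0$.

Otherwise set $A=\{2,\dots,K\}$. Repeat the following stage until $A$ is empty, at most $\lceil\log_2K\rceil$ times.

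1. **Mix.** Draw $\lceil CL\rceil$ *random contrasts on $A$*, meaning vectors $\xi$ with independent entries $\pm|A|^{-1/2}$ on $A$ and zeros elsewhere. Run `Solve`$(\xi,[p],J_1)$ for each. Let $U$ be the union of the supports of the outputs.
2. **Fit.** For $k\in A$, set $\widehat\theta_k=$ `Solve`$(e_k,U,J_2)$.
3. **Test.** Remove from $A$ each $k$ with `Test`$(k,\widehat\theta_k)\le C_2\Gamma$.

**Output:** the estimates $\widehat\theta_k$, projected onto the ball of radius $\lambda^{3/2}$.

---

Mixing finds a support that serves most remaining classes, at the price of a few two-class problems. Testing identifies the classes it missed. The test is cheap because a concentrated error has a large entry, which survives heavy compression, while a diffuse error is visible in a small sample of features.

## 3 THEORETICAL RESULTS

We use the following conditions, with a fixed $\lambda\ge1$.

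(**C1**) The eigenvalues of $\Sigma$ lie in $[1/\lambda,\lambda]$. All Mahalanobis distances between class means are at most $\lambda$. The vectors $\theta_k^*$ vanish outside a common set $S$ with $|S|\le s$.

(**C2**) $K\ge2$, $M\ge1$, $s\ge1$, the ratio $n/K\ge2$ is an integer, and $\min(n,p)\ge C_0s^2L^6$.

(**C3**) $0\le\alpha\le1/3$.

No irrepresentability condition or initial estimator is needed. However, (C2) and (C3) exclude some regimes allowed by Bao et al. [2022].

Let $R_{\max}(B)$ and $R_{\rm avg}(B)$ be the minimax values of
$$\mathbb E\max_{k\ge2}\|\widehat\theta_k-\theta_k^*\|^2\qquad\text{and}\qquad\mathbb E\,\frac1{K-1}\sum_{k\ge2}\|\widehat\theta_k-\theta_k^*\|^2.$$
The infimum is over protocols, and the supremum is over adversaries and parameters satisfying (C1). Put
$$\psi_{\rm avg}=\eta_s\Big(1+\frac pB\Big),\qquad\psi_{\max}=\psi_{\rm avg}+\eta_1\frac{Kp}B,\qquad F(u)=\min\Big\{1,\frac{Ks}n,\frac{Ku}n\Big\}.$$

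### 3.1 ESTIMATION ERROR BOUND

**Theorem 3.1.** *Suppose that (C1)–(C3) hold and $B\ge C_0KsL^5$. Then*
$$R_{\max}(B)\le CL^7F(\psi_{\max}),\qquad R_{\rm avg}(B)\le CL^6F(\psi_{\rm avg}).$$
*With Aggregation 1, Algorithm 1 uses polynomially many arithmetic operations and has worst-class risk at most*
$$CL^7F\big(\eta_1[s+(s+K)p/B]\big).$$
*All three bounds are attained in $O(L^2)$ rounds.*

The first two bounds use Aggregation 2, for which we claim no efficient implementation. When $\alpha=0$, the first and third bounds coincide.

### 3.2 LOWER BOUND

**Theorem 3.2.** *Suppose that (C1)–(C3) hold and $B\ge Ks$. Even if $\Sigma$ is known to be the identity,*
$$R_{\max}(B)\ge\frac cLF(\psi_{\max}),\qquad R_{\rm avg}(B)\ge\frac cLF(\psi_{\rm avg}).$$
*Every one-round protocol has worst-class risk at least $cL^{-1}F\big(sKp/(MB)\big)$, even in System I. If $s\ge2\log_2K+2$, these bounds persist when all distances between class means must be at least $1/8$.*

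The last statement accommodates a minimum separation, which Bao et al. [2022] assume.

### 3.3 COMMUNICATION COST

Write $\approx$ for equality up to a factor between $c/L$ and $CL^7$.

**Corollary 3.1.** *Suppose that (C1)–(C3) hold and $Ks\le n$.*

*(i) In System I, for $B\ge C_0KsL^5$,*
$$R_{\max}(B)\approx\frac{Ks}N\min\Big\{M,\ 1+\frac{p+Kp/s}B\Big\}.$$

*(ii) In System II, for $1\le t\le s\le K$,*
$$R_{\max}(Kp/t)\approx\frac{Ks}N+\frac{\alpha^2Kt}n.$$

*Proof.* Substitute into the two theorems. In (ii), condition (C2) gives $Kp/t\ge C_0KsL^5$. Also $\eta_s\le K\eta_1$, so $\psi_{\max}$ lies between $\eta_s+t\eta_1$ and $\eta_s+2t\eta_1$. ∎

At $B=p+Kp/s$, the polynomial-time protocol already has risk at most $CL^7(Ks/N+\alpha^2Ks/n)$. Up to logarithms, these are the squares of the first two terms of (1.1), with $K$ made explicit.

## 4 CONCLUSIONS

Under (C1)–(C3) and for budgets above about $Ks$, we have determined the trade-off between accuracy, uploaded bits, classes and adaptive corruption, up to logarithmic factors. In System I the critical budget has two parts: $p$ bits to find features and $Kp/s$ bits to find the classes that still need them.

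We have not determined the sharp logarithms, the rate below $Ks$ bits, or the rate against a Byzantine set fixed in advance. The last may be smaller than the adaptive rate.

## A PROOF OF THEOREM 3.1

Condition (C1) gives $\|\theta_k^*\|\le\lambda^{3/2}$, so $\|\theta(\xi)\|\le C\sqrt K$ for unit $\xi$. Both aggregation rules satisfy
$$\kappa_1\le\kappa_s\le s\kappa_1\le2s,\qquad\kappa_r\le\kappa_1+\kappa_sr/s.\tag{A.1}$$

### A.1 CONCENTRATION

Let $Z_{m,k}=\widehat\mu_{m,k}-\mu_k\sim\mathcal N(0,\sigma^2\Sigma)$ and $E_m=\widehat\Sigma_m-\Sigma$. Define
$$w_m(\xi)=\sum_k\xi_kZ_{m,k}-\Big(\sum_k\xi_k\Big)Z_{m,1}-E_m\theta(\xi).\tag{A.2}$$
For a list of vectors $z=(z_1,\dots,z_M)$, define the seminorm
$$D_r(z)=\max_{|I|\ge M-2b}\Big\|\frac1{|I|}\sum_{m\in I}z_m\Big\|_{(r)}.$$

Fix a set $\mathcal U_r$ of at most $(5p)^r$ unit vectors such that $\|y\|_{(r)}\le2\max_{u\in\mathcal U_r}\langle u,y\rangle$ for all $y$. For nonempty $I\subseteq[M]$, put $t_I=CL(r+\min\{|I|,M-|I|\})$. At most $2M^a$ sets have this minimum equal to $a$, so a large $C$ gives $|\mathcal U_r|\sum_Ie^{-t_I}\le e^{-20Lr}$. Consider the property
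$$\Big(\sum_{m\in I}\langle u,z_m\rangle\Big)^2\le v|I|t_I\quad\text{for all }I\text{ and all }u\in\mathcal U_r.\tag{A.3}$$
Each sum in $D_r$ has at least $M/3$ terms and equals the full sum minus at most $2b$ terms. Hence (A.3) implies
$$D_r(z)^2\le CvL\eta_r.\tag{A.4}$$
Independent centered sub-Gaussian vectors with variance proxy $v/2$ satisfy (A.3) with probability at least $1-2e^{-20L}$.

Call a unit vector $\xi$ *regular at level $r$* if
$$\max_{0\le m\le M}\|w_m(\xi)\|_\infty\le C\sigma L\quad\text{and}\quad D_l(w(\xi))^2\le C\sigma^2L^2\eta_l\ \text{ for }l\in\{1,r\}.$$

**Lemma A.1.** *With probability at least $1-e^{-5L}$, the data have the following properties.*

*(a) All entries of all $E_m$ are at most $C\sqrt{L/n}$ in magnitude.*

*(b) Every $e_k$ is regular at every level $r\le3s'$.*

*(c) For every nonempty $A$, a random contrast on $A$ is regular at level $3s'$ with conditional probability at least $1-e^{-5L}$.*

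Uniformity over $A$ matters because the algorithm chooses $A$ from the data.

*Proof.* The matrix $(n-K)\widehat\Sigma_m$ is Wishart with at least $n/2$ degrees of freedom, and $t_I\le Cn|I|$. For fixed unit vectors $u,u'$, Bernstein's inequality therefore gives
$$\Big(\sum_{m\in I}u^\top E_mu'\Big)^2\le C|I|t_I/n\tag{A.5}$$
except with probability $2e^{-t_I}$.

Bernstein's inequality and Gaussian tails on single machines give (a) and $\|w_m(e_k)\|_\infty\le C\sigma\sqrt L$. Taking $u'$ parallel to $\theta_k^*$ in (A.5) shows that every list $w(e_k)$ satisfies (A.3) with $v=C\sigma^2$. So does $(Z_{m,1})_m$. This proves (b).

For (c), Hoeffding's inequality over the signs gives
$$\|w_m(\xi)\|_\infty\le C\sigma L,\qquad\Big\|\frac1M\sum_{m=1}^Mw_m(\xi)\Big\|_\infty\le\frac{C\sigma L}{\sqrt M},\qquad\Big|\sum_k\xi_k\Big|\le C\sqrt L.$$
The first two bounds imply $D_1(w(\xi))\le C\sigma L(M^{-1/2}+\alpha)$. It remains to check (A.3) with $r=3s'$ and $v=C\sigma^2L$ for each term of (A.2).

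The second term is covered by the bound on $\sum_k\xi_k$. For the third, apply (A.5) to a $1/2$-net of at most $5^s$ unit vectors $u'$ supported on $S$, and use $\|\theta(\xi)\|^2\le CK$.

For the first term, fix $I,u$ and put $y_k=\sigma^{-1}|I|^{-1/2}\sum_{m\in I}\langle u,Z_{m,k}\rangle$. These are independent centered Gaussians of variance at most $\lambda$. Chi-square tails and a union bound allow us to include in the data event that
$$\sum_{k\in A}y_k^2\le C(t_I+|A|L)\quad\text{for all }A,I,u.$$
Cauchy–Schwarz and Hoeffding's inequality then give
$$\Big(\sum_k\xi_ky_k\Big)^2\le\min\Big\{1,\frac{2t_I}{|A|}\Big\}\sum_{k\in A}y_k^2\le CLt_I,$$
except with conditional probability $2e^{-t_I}$. A union bound over $I,u$ finishes the proof. ∎

From now on we fix data with these properties.

### A.2 ONE QUERY

**Lemma A.2.** *Let $\xi$ be regular at level $r$, let $x$ be $s'$-sparse with $\|x\|\le n$, and let $J\ge J_2$. Put $\delta=\theta(\xi)-x$, $g=\Sigma\delta$ and $\zeta^2=sL\|\delta\|^2/n$. With probability at least $1-e^{-5L}$ given the past, whatever the adversary does,*
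$$\|\widehat g-g_T\|_{(r)}^2\le CL^3\sigma^2\kappa_r\Big(1+\frac{|T|}J\Big)+CL\kappa_r\frac{|T|\zeta^2+\|g_T\|^2}J+Cr\zeta^2.$$

*Proof.* Here $\widehat V_m$ denotes the vector that an honest answer would produce. We have $V_m=(g+w_m(\xi)+E_m\delta)_T$. Since $\delta$ is $2s'$-sparse, $\|E_m\delta\|_\infty\le C\zeta$. Hence
$$\rho_m^2\le\rho^2:=C\big[\sigma^2+|T|(\sigma^2L^2+\zeta^2)+\|g_T\|^2\big].$$
In particular, the exponent $j$ is at most $CL$ and fits in $J$ bits.

For a unit vector $v$, $\mathbb E[\operatorname{sign}\langle G,v\rangle G]=\sqrt{2/\pi}\,v$. The vectors $\widehat V_m-V_m$ are therefore independent, centered and sub-Gaussian with variance proxy $C\rho^2/J$. Put $z_m=\widehat V_m-g_T$. By (A.4) and regularity, with the stated probability,
$$D_l(z)^2\le C\big(\sigma^2L^2\eta_l+\zeta^2+L\eta_l\rho^2/J\big),\qquad l\in\{1,r\}.$$

Changing $b$ values moves each order statistic by at most $b$ ranks. So in each coordinate, Aggregation 1 lies between the means of the lowest and the highest $M-2b$ honest values. This gives $\|\widehat g-g_T\|_{(r)}^2\le rD_1(z)^2$.

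For Aggregation 2, a set $Q^*$ of $M-b$ unaltered machines, paired with $g_T$, has objective at most $D_r(z)$. The minimizer $Q$ satisfies $|Q\cap Q^*|\ge M-2b$. Both $\widehat g$ and $g_T$ are within $D_r(z)$ of the average over $Q\cap Q^*$, so $\|\widehat g-g_T\|_{(r)}\le2D_r(z)$. ∎

### A.3 SOLVING AND TESTING

In this subsection we assume $\psi\le s$. We also assume that the conclusion of Lemma A.2 holds for every query meeting its hypotheses.

**Lemma A.3.** *Let $\xi$ be regular at level $3s'$. Suppose that $(U,J)=([p],J_1)$, or that $|U|\le J=J_2$. The output of `Solve` satisfies*
$$\|x-\theta(\xi)\|^2\le C\|\theta(\xi)_{U^c}\|^2+C\Gamma.$$

*Proof.* In both cases $\kappa_s(1+|U|/J)\le CL^3\psi\le CL^3s$. Lemma A.2 gives
$$\|\widehat g-g_U\|_{(3s')}^2\le C\Gamma+C\Big(\frac{s^2L^5}n+\frac{sL}{J_2}\Big)\|\delta\|^2\le C\Gamma+\frac C{C_0L}\|\delta\|^2.\tag{A.6}$$

Let $\bar\theta=\theta(\xi)_U$ and let $x^+$ be the next iterate. Let $W\subseteq U$ be the union of the supports of $x$, $x^+$ and $\bar\theta$, and put $y=(x+\widehat g/\lambda)_W$. Then $|W|\le3s'$, and the eigenvalues of $\Sigma_{WW}/\lambda$ lie in $[\lambda^{-2},1]$. Therefore
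$$\|y-\bar\theta\|\le(1-\lambda^{-2})\|x-\bar\theta\|+\|\theta(\xi)_{U^c}\|+\|\widehat g-g_U\|_{(3s')}.$$

Write $x^+=y_P$, where $P$ indexes $s'$ largest entries of $y$. Then $x^+-\bar\theta=(y-\bar\theta)_{P\cup S}-y_{S\setminus P}$, and
$$\|y_{S\setminus P}\|^2\le\frac s{s'-s}\|y_{P\setminus S}\|^2\le\frac{\|y-\bar\theta\|^2}{4\lambda^4}.$$
Thus $\|x^+-\bar\theta\|\le(1+\tfrac1{2\lambda^2})\|y-\bar\theta\|$. Combining this with (A.6) and $\|\delta\|\le\|x-\bar\theta\|+\|\theta(\xi)_{U^c}\|$ gives, for large $C_0$,
$$\|x^+-\bar\theta\|\le\Big(1-\frac1{4\lambda^2}\Big)\|x-\bar\theta\|+C\|\theta(\xi)_{U^c}\|+C\sqrt\Gamma.$$
Since $\Gamma\le K$, all iterates have norm at most $C\sqrt K\le n$, as Lemma A.2 requires. Since $\Gamma\ge K/N$, the initial error is negligible after $\lceil CL\rceil$ steps. ∎

**Lemma A.4.** *Let $x$ be $s'$-sparse with $\|x\|\le n$, and put $\delta=\theta_k^*-x$. Except with probability $e^{-5L}$ over the sets $T$,*
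$$\frac cL\|\delta\|^2-C\Gamma\le\mathtt{Test}(k,x)\le C\|\delta\|^2+C\Gamma.$$

*Proof.* Let $g_{(1)}\ge g_{(2)}\ge\cdots$ be the magnitudes of the entries of $g=\Sigma\delta$. Call a set $T$ drawn at scale $i$ *good* if:

- $|T|\le10f_ip$;
- $\|g_T\|^2\le10f_i\|g\|^2$;
- $T$ contains at least $r_i$ of the $i$ largest coordinates of $g$.

By Markov's inequality, each of the first two conditions fails with probability at most $0.1$. The third is certain when $f_i=1$. Otherwise Chebyshev's inequality bounds its failure probability by $4/(if_i)\le0.04$. By Hoeffding's inequality, a strict majority of the sets at every scale are good, except with probability $e^{-5L}$.

For a good set,
$$\tfrac12\,i\,g_{(i)}^2\le f_i^{-1}\|g_T\|_{(r_i)}^2\le10\lambda^2\|\delta\|^2.\tag{A.7}$$
The definitions of $f_i$ and $r_i$ give
$$f_i^{-1}\le1+p/J_2,\qquad r_i/f_i\le2i,\qquad r_i\le51+i\min(1,J_2/p).$$
By (A.1), it follows that
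$$\kappa_{r_i}(1+p/J_2)\le C\kappa_1(1+p/J_2)+C\kappa_s\le CL^3\psi.$$
This is where the factor $s$ is saved: $p/J_2$ multiplies only $\kappa_1$.

Divide the bound of Lemma A.2 by $f_i$ and use these inequalities. For a good set we get
$$f_i^{-1}\|\widehat g-g_T\|_{(r_i)}^2\le C\Gamma+C\Big(\frac{s^2L^5}n+\frac{sL}{J_2}\Big)\|\delta\|^2\le C\Gamma+\frac C{C_0L}\|\delta\|^2.\tag{A.8}$$
Together with (A.7), this proves the upper bound.

Since $\delta$ is $2s'$-sparse and $\langle g,\delta\rangle\ge\|\delta\|^2/\lambda$,
$$\lambda^{-2}\|\delta\|^2\le\|g\|_{(2s')}^2\le\sum_{i\in\{1,2,4,\dots\},\ i\le2s'}i\,g_{(i)}^2.$$
Some scale therefore has $i\,g_{(i)}^2\ge c\|\delta\|^2/L$. At that scale, (A.7) and (A.8) give the lower bound when $C_0$ is large. ∎

### A.4 COMPLETION OF THE PROOF

The algorithm makes at most $CL^3$ queries of $2J_1$ bits and at most $CKL^3$ queries of $2J_2$ bits. It respects the budget when $C_1$ is large. The calls within each step can run in parallel, which gives $O(L^2)$ rounds.

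Suppose $\psi\le s$ and consider one stage. Put $v_j=|A|^{-1}\sum_{k\in A}(\theta_{k,j}^*)^2$. For a random contrast, $\theta(\xi)_j$ has second moment $v_j$ and fourth moment at most $3v_j^2$. The Paley–Zygmund inequality gives $\mathbb P(\theta(\xi)_j^2\ge v_j/2)\ge1/12$. Hence, except with probability $e^{-5L}$, the average of $\theta(\xi)_j^2$ over the drawn contrasts is at least $v_j/48$ for every $j$.

Each output of the mixing step vanishes outside $U$ and has squared error at most $C\Gamma$, by Lemma A.3. Therefore $\sum_{j\notin U}v_j\le C\Gamma$. Since $|U|\le CsL\le J_2$, Lemma A.3 also applies to the fitting step and yields
$$\frac1{|A|}\sum_{k\in A}\|\widehat\theta_k-\theta_k^*\|^2\le C\Gamma.\tag{A.9}$$

At least half the classes in $A$ thus have squared error at most $2C\Gamma$. By Lemma A.4, they pass the test when $C_2$ is large, and every class that passes has squared error at most $CL\Gamma$. After $\lceil\log_2K\rceil$ stages, no class remains.

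The total failure probability is at most $CKL^3e^{-5L}\le C/N$. The final projection does not increase any error and always keeps the loss below $C$. The risk is therefore at most $C\min(1,L^7\sigma^2\psi)$.

If $\psi>s$, the master's own vector satisfies $\|V_0-g\|_{(3s')}^2\le Cs(\sigma^2L^2+\zeta^2)$. The recursion in Lemma A.3 then gives squared error $CL^2\sigma^2s$ for every class.

The two aggregation rules now give the two worst-class bounds. For the average loss, use Aggregation 2, replace $\psi$ by $\psi_{\rm avg}$ throughout, and stop after the first fitting step. Lemma A.3 still applies, and (A.9) is the required bound. ∎

## B PROOF OF THEOREM 3.2

We write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, so that $\mathrm{TV}^2\le H^2\le\mathrm{KL}$. Mutual information is denoted $\mathrm I(\cdot\,;\cdot)$.

### B.1 REDUCTION TO SIGNS

Take $\Sigma$ to be the identity. Form $s$ disjoint blocks of $q=\lfloor p/s\rfloor$ features. Draw $\omega\in\{0,1\}^p$ with independent blocks and zeros elsewhere. Each block is empty with probability $1/2$, and otherwise has a single one at a uniform position.

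Fix a class $k$ and $\epsilon\in(0,1/2]$ with $s\epsilon^2\le n/K$. Put $\tau=\epsilon/(10\sqrt L)$ and $\mu_k=\sigma\tau\omega$, and set all other means to zero. Condition (C1) holds.

If $k\ge2$, let $\widehat\omega=\widehat\theta_k/(\sigma\tau)$. If $k=1$, let $\widehat\omega$ be the average of the vectors $-\widehat\theta_l/(\sigma\tau)$. Declare a block nonempty when $\widehat\omega$ has norm at least $1/2$ on it, and let $d\le s$ count the wrong declarations. Then $\sigma^2\tau^2d/4$ is a lower bound for the worst-class loss when $k\ge2$. By convexity, it is a lower bound for the average loss when $k=1$.

In the *sign model*, machine $m$ holds $Y_m\in\{\pm1\}^{p\times K}$. Given $\omega$, all entries are independent. Column $Y_{m,k}$ has mean $\epsilon\omega$, and the other columns have mean zero. We simulate Gaussian data from these signs, in the spirit of Ma and Wu [2015]. Let $\phi$ be the standard normal density and put
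$$h(x)=\epsilon^{-1}\big(e^{\tau x-\tau^2/2}-1\big)\,\mathbf 1\{-4\sqrt L\le x\le4\sqrt L+\tau\}.$$
Then $|h|\le1$. Also $\int h\phi=0$, because the interval is symmetric about $\tau/2$.

Replace each sign $y$ by a draw from the density $\phi(1+yh)$. A sign with mean zero becomes exactly $\mathcal N(0,1)$. A sign with mean $\epsilon$ becomes $\mathcal N(\tau,1)$ up to total variation $2e^{-8L}$. Multiply by $\sigma$ to obtain the class means, and generate the observations from these sufficient statistics using private coins.

This simulation does not depend on $k$ or $\omega$, and its total error is at most $2s(M+1)e^{-8L}\le1/20$. The adversary constructed below uses only $\omega$ and the messages, so it can act in either model. Consequently,
$$\mathbb Ed\ge s/10\ \text{ in the sign model}\quad\Longrightarrow\quad\text{risk}\ge c\,\sigma^2s\epsilon^2/L.\tag{B.1}$$

### B.2 INFORMATION IN THE TRANSCRIPT

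Condition on $Y_0$ and all the master's coins. The posterior $\nu$ of $\omega$ has independent blocks. Let $\nu_{i,\emptyset}$ be the probability that block $i$ is empty, and let $\nu_j=\nu(\omega_j=1)$. For $j$ in block $i$, Bayes' formula gives $\nu_j=\nu_{i,\emptyset}(1\pm\epsilon)/q$. Hence
$$\frac25\le\nu_{i,\emptyset}\le\frac23,\qquad\nu_j\le\frac{3\nu_{i,\emptyset}}{2q}\le\frac1q.\tag{B.2}$$

Let $\Pi^m_{\omega,\omega'}$ be the law of the honest transcript $\Pi$ when machine $m$ has parameter $\omega$ and the other local machines have $\omega'$. Write $\Pi_\omega$ when the two agree. Let $\mathcal I_{m,k}(\omega,\omega')=\mathrm I(Y_{m,k};\Pi)$ in this experiment.

Given the other machines' data and coins, the transcript has at most $2^B$ possible values. Since the inputs and the columns are independent,
$$\mathcal I_{m,k}(\omega,\omega')\le\min(B,p),\qquad\sum_k\mathcal I_{m,k}(0,0)\le B.\tag{B.3}$$

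We use one published inequality, from Braverman et al. [2016, Lemma 2], which rests on Jayram [2009]. For any protocol with independent inputs,
$$H^2(\Pi_\omega,\Pi_{\omega'})\le C\sum_{m=1}^MH^2(\Pi^m_{\omega,\omega'},\Pi_{\omega'}),\tag{B.4}$$
where $C$ is universal.

Let $\omega^{-i}$ denote $\omega$ with block $i$ emptied.

**Lemma B.1.** *For each local machine $m$ and $t\in\{0,1\}$,*
$$\sum_{i=1}^s\mathbb E_\nu\,\mathrm{KL}\big(\Pi^m_{\omega,t\omega^{-i}}\,\|\,\Pi^m_{\omega^{-i},t\omega^{-i}}\big)\le\frac{3\epsilon^2}q\,\mathbb E_\nu\,\mathcal I_{m,k}(\omega,t\omega).\tag{B.5}$$
*Moreover,*
$$\mathbb E_\nu\,\mathcal I_{m,k}(\omega,0)\le2+2\mathcal I_{m,k}(0,0),\tag{B.6}$$
$$\mathbb E_\nu H^2(\Pi^m_{\omega,0},\Pi_0)\le\frac{C\epsilon^2}q\big(s+\mathcal I_{m,k}(0,0)\big).\tag{B.7}$$

*Proof.* Write $Y=Y_{m,k}$, and let $\iota_j(\omega,\omega')=\mathrm I(Y_j;\Pi)$. If $\omega_j=0$, the density of $\Pi^m_{\omega+e_j,\omega'}$ with respect to $\Pi^m_{\omega,\omega'}$ is $1+\epsilon\mathbb E[Y_j\mid\Pi]$. Bounding KL by $\chi^2$ and applying Pinsker's inequality shows that their divergence is at most
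$$\epsilon^2\,\mathbb E\big(\mathbb E[Y_j\mid\Pi]\big)^2\le2\epsilon^2\iota_j(\omega,\omega').$$
The left side of (B.5) is therefore at most
$$2\epsilon^2\sum_i\sum_{j\in\text{block }i}\nu_j\,\mathbb E_\nu\iota_j(\omega^{-i},t\omega^{-i})\le\frac{3\epsilon^2}q\sum_j\mathbb E_\nu\iota_j(\omega,t\omega).$$
Here we used (B.2) and the inequality $\nu_{i,\emptyset}\mathbb E_\nu f(\omega^{-i})\le\mathbb E_\nu f(\omega)$ for $f\ge0$. The coordinates of $Y$ are independent given $\omega$, so $\sum_j\iota_j\le\mathcal I_{m,k}$. This proves (B.5).

For the other claims, draw $\omega\sim\nu$, give machine $m$ the parameter $\omega$, and give the other local machines the parameter $0$. The density of $Y$ relative to the uniform law is
$$\ell(y)=\prod_i\Big(1+\epsilon\sum_{j\in\text{block }i}\nu_jy_j\Big)\le\exp\Big(\epsilon\sum_j\nu_jy_j\Big).$$
Given $\omega$, the sum $\sum_j\nu_jY_j$ has mean at most $s/q\le1/2$, and $\sum_j\nu_j^2\le s/q$. Hoeffding's inequality and (C2) give
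$$\mathbb P(\ell(Y)>2)\le\mathbb P\Big(\sum_j\nu_jY_j>1\Big)\le e^{-q/(8s)}\le e^{-2L}.\tag{B.8}$$

Let $W_y$ be the transcript law given $Y=y$. Use the Markov chain $\omega\to Y\to\Pi$, and then condition on whether $\ell(Y)\le2$. Mutual information is at most the average divergence to any fixed reference law, so
$$\mathrm I(Y;\Pi\mid\omega)\le\mathrm I(Y;\Pi)\le\log2+\sum_{y:\,\ell(y)\le2}2^{-p}\ell(y)\,\mathrm{KL}(W_y\|\Pi_0)+pe^{-2L}.$$
The middle term is at most $2\mathcal I_{m,k}(0,0)$. This proves (B.6).

Finally,
$$\mathbb E_\nu\mathrm{KL}(\Pi^m_{\omega,0}\|\Pi_0)=\mathrm I(\omega;\Pi)+\mathrm{KL}\big(\mathbb E_\nu\Pi^m_{\omega,0}\,\|\,\Pi_0\big).$$
The blocks are independent, so $\mathrm I(\omega;\Pi)\le\sum_i\mathrm I(\omega;\Pi\mid\omega^{-i})$. This is at most the left side of (B.5) with $t=0$. By data processing and a $\chi^2$ bound on each block, the second term is at most $\epsilon^2\sum_j\nu_j^2\le\epsilon^2s/q$. Combining these bounds with (B.6) proves (B.7). ∎

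### B.3 AN ATTACK ON INTERACTIVE PROTOCOLS

**Lemma B.2.** *For every $\omega$ there is an adversary, with no limit on the number of corruptions, under which the transcript has law exactly $\Pi_0$. It corrupts machine $m$ with probability at most $5H(\Pi^m_{\omega,0},\Pi_0)$.*

*Proof.* For a history $\pi$, let $a_\omega^m(\pi)$ be the probability that machine $m$ gives its recorded answers when shown that history. This depends only on messages already sent, and $\Pi_\omega(\pi)=\prod_ma_\omega^m(\pi)$.

We treat each machine separately, with independent coins, and drop $m$ from the notation. The functions $a_\omega$ and $a_0$ have the same zeros. Let $\Lambda=a_\omega/a_0$, and let $\Lambda^*(\pi)\ge1$ be the maximum of $\Lambda$ over the prefixes of $\pi$.

Suppose an uncorrupted machine is about to send the bit $z$ after history $\pi$. Let it pass with probability $\Lambda^*(\pi)/\Lambda^*(\pi z)$, and otherwise corrupt the machine. The probability that it gives the answers in $\pi$ and remains uncorrupted is
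$$u(\pi)=a_\omega(\pi)/\Lambda^*(\pi)\le a_0(\pi).$$
A corrupted machine, including one just corrupted, sends $z$ with probability proportional to $a_0(\pi z)-u(\pi z)$.

Assume inductively that the answers in $\pi$ have total probability $a_0(\pi)$. At the machine's next turn, the corrupted part of this probability is
$$a_0(\pi)-\sum_zu(\pi z)=\sum_z\big(a_0(\pi z)-u(\pi z)\big).$$
The answers in $\pi z$ therefore have total probability $a_0(\pi z)$. Multiplying over machines shows that the transcript has law $\Pi_0$. Given the full transcript, the machine is uncorrupted with probability $u/a_0=\Lambda/\Lambda^*$.

Under $\Pi_0$, the process $\Lambda$ is a martingale ending at $d\Pi^m_{\omega,0}/d\Pi_0$. Put $H=H(\Pi^m_{\omega,0},\Pi_0)$. Doob's inequality for the submartingale $(\sqrt\Lambda-1)^2$ gives $\mathbb P(\sqrt{\Lambda^*}-1\ge x)\le H^2/x^2$. Integrating yields $\mathbb E(\sqrt{\Lambda^*}-1)\le2H$. At the end of the protocol,
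$$1-\Lambda/\Lambda^*\le(1-\Lambda)_++2(\sqrt{\Lambda^*}-1).$$
The first term has expectation $\mathrm{TV}(\Pi^m_{\omega,0},\Pi_0)\le H$, so the total is at most $5H$. ∎

### B.4 COMPLETION OF THE PROOF

Expectations now also cover $Y_0$ and the master's coins. For each target $u>0$ below, choose
$$s\epsilon^2=c\min\{s,\ n/K,\ u\}$$
with $c$ small. By (B.1), showing $\mathbb Ed\ge s/10$ proves the lower bound $cF(u)/L$.

**Choice of class.** If $Y_0$ were uniform, (B.3) would give a class $k^*\ge2$ for which $M^{-1}\sum_m\mathcal I_{m,k^*}(0,0)$ has expectation at most $2B/K$. Fix this class and plant the signal there.

The argument for (B.8), with prior weights $1/(2q)$, shows that the actual density of $Y_0$ is at most $2$ outside an event of probability $e^{-2L}$. The information is always at most $p$, so
$$\mathbb E\,\frac1M\sum_m\mathcal I_{m,k^*}(0,0)\le4B/K+1.\tag{B.9}$$
Put $\beta=Kp/B$ when $k=k^*$, and $\beta=1+p/B$ when $k=1$. Since $B\ge Ks$, inequalities (B.3), (B.7) and (B.9) give, in both cases,
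$$\mathbb E\,\frac1M\sum_mH^2(\Pi^m_{\omega,0},\Pi_0)\le Cs\epsilon^2/\beta.\tag{B.10}$$
If the transcript had conditional law $\Pi_0$ for every $\omega$, each declaration would be wrong with probability at least $1/3$, by (B.2).

**Target $u=\beta/M$.** Use no corruptions. By (B.4) and (B.10), $\mathbb E\,\mathrm{TV}(\Pi_\omega,\Pi_0)\le1/10$. Hence $\mathbb Ed\ge s(1/3-1/10)$.

**Target $u=\alpha^2\beta$.** By (B.10) and Cauchy–Schwarz, the attack of Lemma B.2 corrupts at most $\alpha M/10$ machines in expectation. Abandon the attack if it is about to exceed $\alpha M$ corruptions. This makes it admissible, and by Markov's inequality it changes the execution with probability at most $1/10$. Again $\mathbb Ed\ge s(1/3-1/10)$.

**Target $u=s\beta/M$ with $k=1$.** Use no corruptions. Inequalities (B.3), (B.4) and (B.5) with $t=1$ give
$$\frac1s\sum_i\mathbb EH^2(\Pi_\omega,\Pi_{\omega^{-i}})\le CM\epsilon^2/\beta\le1/100.\tag{B.11}$$
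For block $i$, compare $\omega^{-i}$ with $\omega^{-i}+e_j$ and sum the two-point testing bounds with weights $\nu_j$. Since $\nu_{i,\emptyset}\ge(1-\nu_{i,\emptyset})/2$, the conditional probability of a wrong declaration is at least
$$\tfrac12\big[1-\nu_{i,\emptyset}-\mathbb E_\nu\mathrm{TV}(\Pi_\omega,\Pi_{\omega^{-i}})\big].$$
Thus $\mathbb Ed\ge\frac s2(1/3-1/10)\ge s/10$.

The cases with $k=1$ cover both parts of $\psi_{\rm avg}$. The cases with $k=k^*$ cover both parts of $\eta_1Kp/B$. The function $F$ is subadditive and $R_{\max}\ge R_{\rm avg}$, so the two main bounds follow.

**One round.** Here $\mathcal I_{m,k}(\omega,\omega')$ does not depend on $\omega'$. We may therefore bound the right side of (B.5) with $t=1$ by (B.6) and (B.9). This proves (B.11) for $k=k^*$ and $u=s\beta/M=sKp/(MB)$, and the same testing argument applies.

**Separated classes.** Reserve $\lfloor s/2\rfloor\ge\log_2K$ features. By a volume argument, the ball of radius $1/4$ in these coordinates contains $K$ points at pairwise distance at least $1/8$. Use them as fixed components of the class means, and run the construction with $\lceil s/2\rceil$ blocks on the remaining features. The reserved data are independent of $\omega$ and act as private coins. All distances between means lie in $[1/8,1]$, and the bounds change only by constants. ∎
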